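# Convergence Rates for Mirrored Sampling and Sequential Selection from One Moment Identity

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper gives a short proof of the exact convergence rates that Auger, Brockhoff and Hansen obtained for the $(1,\lambda)$-ES with mirrored sampling and/or sequential selection on spherical functions. We discount the distance to the optimum by a fixed factor per function evaluation. Each small moment of the discounted distance is then a geometric sequence, and Markov's inequality yields the rate. The proof needs no independence lemma, no law of large numbers, no separate analysis of the number of evaluations and no external integrability result. It covers all six original theorems at once and adds an exponential deviation bound. As an application, we prove that in every dimension some single-parent non-elitist strategy is faster than the optimally tuned (1+1)-ES.

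**Key-words:** evolution strategies, mirrored sampling, sequential selection, linear convergence, Chernoff bound

## 1 Introduction

An evolution strategy (ES) with a single parent minimizes a function $f:\mathbb R^d\to\mathbb R$ by perturbing its current point at random and selecting among the resulting offspring. Auger, Brockhoff and Hansen [2010], cited below as [ABH], study two ways to make this search cheaper. *Mirrored sampling* uses each perturbation with both signs. *Sequential selection* ends an iteration at the first improvement. Their main theoretical result, stated for six strategies as their Theorems 1–6, gives the almost sure convergence rate per function evaluation on spherical functions with scale-invariant step-size.

All derivations of such exact rates known to us apply a law of large numbers (LLN) to the logarithmic progress. In [ABH], the increments are shown to be independent and identically distributed by an induction on characteristic functions. Sequential selection requires a second independence statement and a second LLN, for the number of evaluations. For integrability the reader is referred to [Jebalia et al., 2008], where the (1+1)-ES is analyzed with an LLN for orthogonal variables. Analogous rates are known for recombination [Jebalia and Auger, 2010] and for elitist mirrored strategies [Auger et al., 2011]. Practical step-size rules have been treated with LLNs for Markov chains [Auger and Hansen, 2016] and for martingales [Morinaga et al., 2022].

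Moments offer a more direct route. Rudolph [1994, 1997] obtained one-sided rate bounds for non-elitist strategies from a contraction in expectation. However, one fixed moment does not determine the almost sure rate [Auger and Hansen, 2006]. We recover the exact rate by using exponents of both signs, arbitrarily close to zero. This device is classical. It is the method of [Chernoff, 1952], and it underlies the relation between moment and sample stability in [Arnold, 1984]. For step-size adaptive ESs, Gissler [2026, Proposition 4.3] bounds small exponential moments by a related eigenvalue expansion, using spectral perturbation theory. The use of rotational symmetry is taken from [ABH] and its predecessors. Our contribution is the observation that one moment identity, with the evaluation count built into it, replaces the rest of their argument.

**Objectives of this paper.** We prove a single theorem that contains Theorems 1–6 of [ABH], under the same hypotheses. Its complete proof, including integrability, is Section 5.1. We then read off the individual rates and compare comma selection with the (1+1)-ES.

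## 2 Mirrored Sampling and Sequential Selection

We recall the algorithms of [ABH]. Fix $d\ge1$, $\lambda\ge1$ and $\sigma>0$. Let $\mathcal N_0,\mathcal N_1,\dots$ be independent copies of a tuple $\mathcal N=(\mathcal N^1,\dots,\mathcal N^\lambda)$ of random vectors in $\mathbb R^d$. The initial parent $\mathbf X_0\neq0$ is independent of these tuples. With *scale-invariant step-size*, the offspring of the parent $\mathbf X_k$ are
$$\mathbf X_k^i=\mathbf X_k+\sigma\|\mathbf X_k\|\,\mathcal N_k^i,\qquad 1\le i\le\lambda .$$

**Mirrored sampling.** Without mirroring, the $\mathcal N^i$ are independent standard normal vectors. With mirroring, $\lambda$ is even, the vectors $\mathcal N^1,\mathcal N^3,\dots$ are independent standard normal, and $\mathcal N^{2j}=-\mathcal N^{2j-1}$. Both schemes have the following property, which is all that Theorem 1 uses.

> **(P)** Each $\mathcal N^i$ is standard normal, and for every orthogonal matrix $O$ the tuple $(O\mathcal N^1,\dots,O\mathcal N^\lambda)$ has the same law as $\mathcal N$.

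**Sequential selection.** An offspring *succeeds* if $f(\mathbf X_k^i)<f(\mathbf X_k)$, and *fails* otherwise. Let $\Lambda_k$ be the number of offspring evaluated in iteration $k$. Without sequential selection, $\Lambda_k=\lambda$. With it, $\Lambda_k$ is the index of the first success, or $\lambda$ if all offspring fail. Unevaluated offspring are discarded.

**The resulting strategies.** Under comma selection, $\mathbf X_{k+1}$ is the best of the first $\Lambda_k$ offspring. Under plus selection, the parent competes as well, with index $0$. Ties go to the lowest index. A subscript m marks mirroring and a superscript s marks sequential selection, as in $(1,\lambda_{\rm m}^{\rm s})$-ES.

## 3 Convergence Rates on the Sphere

From now on $f(x)=g(\|x\|)$ with $g$ strictly increasing, so that comparing function values amounts to comparing norms.

**Preliminaries.** The first $k$ iterations cost $T_k=\Lambda_0+\dots+\Lambda_{k-1}$ evaluations. The *convergence rate* is the almost sure limit of
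$$c_k=\frac1{T_k}\ln\frac{\|\mathbf X_k\|}{\|\mathbf X_0\|},\qquad k\ge1 .$$
To describe it, run one iteration from $\mathbf e_1=(1,0,\dots,0)$ with the tuple $\mathcal N$. The offspring have norms $R_i=\|\mathbf e_1+\sigma\mathcal N^i\|$. Let $\Lambda$ be the number of evaluations in this iteration and $R$ the norm of the new parent. Thus $R=\min_{i\le\Lambda}R_i$ under comma selection and $R=\min(1,\min_{i\le\Lambda}R_i)$ under plus selection.

**Why do moments determine the rate?** Take a trial rate $a$ and consider the discounted distance $e^{-aT_k}\|\mathbf X_k\|/\|\mathbf X_0\|$. By symmetry, each iteration multiplies its $\theta$-th moment by the same number $\varphi(\theta)$. We have $\varphi(0)=1$ and $\varphi'(0)=E[\ln R]-aE[\Lambda]$. Unless this derivative vanishes, $\varphi$ drops below $1$ on one side of $0$. The corresponding moment decays geometrically, which eventually confines $c_k$ to one side of $a$. The side changes exactly at $a=E[\ln R]/E[\Lambda]$.

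**Convergence rate for all variants.**

**Theorem 1.** *For every strategy of Section 2 on a spherical function, $\ln R$ is integrable and*
$$\frac1{T_k}\ln\frac{\|\mathbf X_k\|}{\|\mathbf X_0\|}\xrightarrow[k\to\infty]{}c:=\frac{E[\ln R]}{E[\Lambda]}\quad\text{a.s.}\tag{1}$$
*Moreover, for every $\varepsilon>0$ there is $\rho<1$ such that $\Pr(|c_k-c|\ge\varepsilon)\le2\rho^k$ for all $k\ge1$.*

*Proof: see Section 5.1.*

**Convergence rates for the six comma strategies.** Write $[x]_1$ for the first coordinate of $x$, and set
$$Y_i=2[\mathcal N^i]_1+\sigma\|\mathcal N^i\|^2,\qquad Y=\min_{i\le\Lambda}Y_i,\qquad p=\Pr(Y_1<0).$$
Since $R_i^2=1+\sigma Y_i$, offspring $i$ succeeds exactly when $Y_i<0$.

**Corollary 1.** *Under comma selection, the limit in (1) is*
$$c=\frac{E[\ln(1+\sigma Y)]}{2\,E[\Lambda]},\tag{2}$$
*with $Y$ and $E[\Lambda]$ as follows.*

| Theorem in [ABH] | Strategy | $Y$ | $E[\Lambda]$ |
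|---|---|---|---|
| 1 | $(1,\lambda)$ | $\min_{i\le\lambda}Y_i$ | $\lambda$ |
| 2 | $(1,\lambda_{\rm m})$ | $\min_{i\text{ odd}}\big(-2\lvert[\mathcal N^i]_1\rvert+\sigma\lVert\mathcal N^i\rVert^2\big)$ | $\lambda$ |
| 3 | $(1,2^{\rm s})$ | $Y_1$ if $Y_1<0$, otherwise $\min(Y_1,Y_2)$ | $2-p$ |
| 4 | $(1,2_{\rm m}^{\rm s})$ | $-2\lvert[\mathcal N^1]_1\rvert+\sigma\lVert\mathcal N^1\rVert^2$ | $2-p$ |
| 5 | $(1,4^{\rm s})$ | the first negative value among $Y_1,Y_2,Y_3$ if there is one, otherwise $\min_{i\le4}Y_i$ | $\sum_{j=0}^3(1-p)^j$ |
| 6 | $(1,4_{\rm m}^{\rm s})$ | as in row 5, with $\mathcal N^2=-\mathcal N^1$ and $\mathcal N^4=-\mathcal N^3$ | $(2-p)(2-2p)$ |

*Proof: see Section 5.2.*

These are formulas (3)–(8) of [ABH], subject to three remarks. First, we read their (4) and (6) with the absolute value that their Lemma 5 produces. Second, their (6) has an extra term, a multiple of $[\mathcal N]_1+|[\mathcal N]_1|$ on the event of success. This term is zero because success forces $[\mathcal N]_1<0$. Third, their variables $\tilde Y_1,\tilde Y_3$ in Theorem 6 stand for our $Y_2,Y_4$, but are printed with the opposite sign.

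**Sign of the rate.** The definition of linear convergence in [ABH] also asks that $c\ne0$. Their proofs do not address this condition, and it cannot hold for every $\sigma$. Their theorems must therefore be understood as the limit statements above.

**Proposition 1.** *Under comma selection with $\lambda\ge2$, the rate $c$ is negative for all small $\sigma$, positive for all large $\sigma$, and zero for some $\sigma>0$.*

*Proof: see Section 5.3.*

## 4 Application to the Comparison with the (1+1)-ES

By Monte-Carlo evaluation of the rates, [ABH] find that a non-elitist strategy can outrun the (1+1)-ES. Formula (1) allows a proof of this phenomenon in every dimension. Let $c_\lambda(\sigma)$ denote the rate of the $(1,\lambda_{\rm m}^{\rm s})$-ES and $c_+(\sigma)<0$ that of the (1+1)-ES. Smaller rates mean faster convergence.

**Theorem 2.** *For all $d\ge1$, $\sigma>0$ and even $\lambda$,*
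$$0\le c_\lambda(\sigma)-\frac{2}{2-p}\,c_+(\sigma)\le\sigma\sqrt d\,(1-2p)^{\lambda/2-1}.\tag{3}$$
*Moreover, for every $d$ there is $\sigma>0$ such that $c_\lambda(\sigma)<\inf_{\tau>0}c_+(\tau)$ for all sufficiently large even $\lambda$.*

*Proof: see Section 5.4.*

The factor $2/(2-p)$ arises because a mirrored pair offers twice the expected improvement of one offspring and costs only $2-p$ evaluations on average. This gain was analyzed for elitist strategies in [Auger et al., 2011]. Inequality (3) shows that the price of giving up elitism is exponentially small in $\lambda$. That $\lambda=4$ already suffices is a numerical finding of [ABH], outside their theorems, and we do not prove it here.

## 5 Appendix

### 5.1 Proof of Theorem 1

*Proof.* (i) *Small moments are finite.* We have $|1+\sigma[\mathcal N^i]_1|\le R_i\le1+\sigma\|\mathcal N^i\|$. The upper bound is integrable. Since the standard normal density is at most $1/2$, the lower bound gives
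$$E\big[R_i^{-1/2}\big]\le\sigma^{-1/2}E\Big[\big|\sigma^{-1}+[\mathcal N^i]_1\big|^{-1/2}\Big]\le\sigma^{-1/2}\Big(1+\frac12\int_{-1}^1|t|^{-1/2}dt\Big)=\frac3{\sqrt\sigma}.\tag{4}$$
As $R$ is one of $1,R_1,\dots,R_\lambda$, it follows that $R>0$ a.s. and that $e^{|\ln R|/2}\le R^{1/2}+R^{-1/2}$ is integrable. In particular, $\ln R$ is integrable.

(ii) *The moment identity.* For $a\in\mathbb R$ and $|\theta|\le1/2$, put
$$D=\ln R-a\Lambda,\qquad\varphi(\theta)=E[e^{\theta D}],\qquad M_k=\Big(e^{-aT_k}\frac{\|\mathbf X_k\|}{\|\mathbf X_0\|}\Big)^{\theta}.$$
Given $x\neq0$, choose an orthogonal $O$ with $Ox=\|x\|\mathbf e_1$. Then
$$\big\|x+\sigma\|x\|\mathcal N^i\big\|=\|x\|\,\|\mathbf e_1+\sigma O\mathcal N^i\|\qquad\text{for all }i .$$
Selection only compares norms. So by (P), in an iteration started at any $x\neq0$, the pair (new norm divided by $\|x\|$, number of evaluations) has the law of $(R,\Lambda)$. Since $\mathcal N_k$ is independent of the past, all parents are a.s. nonzero and $E[M_{k+1}\mid\mathbf X_0,\mathcal N_0,\dots,\mathcal N_{k-1}]=\varphi(\theta)M_k$. As $M_0=1$,
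$$E[M_k]=\varphi(\theta)^k.\tag{5}$$

(iii) *Markov's inequality.* Since $M_k=e^{\theta T_k(c_k-a)}$ and $T_k>0$ for $k\ge1$, identity (5) gives
$$\Pr\big(\theta(c_k-a)\ge0\big)=\Pr(M_k\ge1)\le\varphi(\theta)^k.\tag{6}$$
For $0<|\theta|\le1/2$, convexity gives $|e^{\theta D}-1|/|\theta|\le2e^{|D|/2}$, which is integrable by (i) because $\Lambda\le\lambda$. Hence $\varphi'(0)=E[D]=(c-a)E[\Lambda]$ by dominated convergence, while $\varphi(0)=1$.

For $a=c+\varepsilon$ we can thus choose $\theta>0$ with $\varphi(\theta)<1$, and (6) bounds $\Pr(c_k\ge c+\varepsilon)$. For $a=c-\varepsilon$ we can choose $\theta<0$ with $\varphi(\theta)<1$, and (6) bounds $\Pr(c_k\le c-\varepsilon)$. With $\rho$ the larger of these two values of $\varphi$, we obtain $\Pr(|c_k-c|\ge\varepsilon)\le2\rho^k$. This bound is summable for every $\varepsilon>0$, so the Borel–Cantelli lemma yields (1). $\square$

### 5.2 Proof of Corollary 1

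*Proof.* Formula (2) is (1) with $R^2=1+\sigma Y$. In rows 1, 3, 5 and 6, the entry for $Y$ spells out its definition. For a mirrored pair with $i$ odd,
$$\min(Y_i,Y_{i+1})=-2|[\mathcal N^i]_1|+\sigma\|\mathcal N^i\|^2,\qquad Y_i+Y_{i+1}=2\sigma\|\mathcal N^i\|^2\ge0 .$$
The first identity gives row 2. The second shows that at most one member of a pair succeeds. In particular, $Y_1<0$ implies $Y_1=\min(Y_1,Y_2)$, which gives row 4. It also follows that both members of a pair fail with probability $q=1-2p$.

Under sequential selection, $E[\Lambda]=\sum_{j=0}^{\lambda-1}\Pr(\text{the first }j\text{ offspring fail})$. Without mirroring this equals $\sum_{j=0}^{\lambda-1}(1-p)^j$. With mirroring, the terms with $j=2l$ and $j=2l+1$ are $q^l$ and $q^l(1-p)$, so
$$E[\Lambda]=(2-p)\sum_{l=0}^{\lambda/2-1}q^l.\tag{7}$$
Taking $\lambda=2$ and $\lambda=4$ completes the table. $\square$

### 5.3 Proof of Proposition 1

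*Proof.* The rate has the sign of $h(\sigma)=E[\ln R]$. Jensen's inequality and (4) give $h(\sigma)\ge-2\ln E[R^{-1/2}]\ge-2\ln(3\lambda/\sqrt\sigma)$, which is positive for large $\sigma$.

Next, $2h(\sigma)=E[\ln(1+\sigma Y)]\le\sigma E[Y]$. Almost surely no $[\mathcal N^i]_1$ vanishes, so as $\sigma\to0$ the index $\Lambda$ is eventually constant and $Y$ converges. Its limit is at most $2[\mathcal N^1]_1$. The inequality is strict on the event $[\mathcal N^1]_1>0>[\mathcal N^2]_1$, which has positive probability. The limit therefore has negative mean, and dominated convergence gives $h(\sigma)<0$ for small $\sigma$.

Finally, at any fixed $\sigma>0$, almost surely no $Y_i$ and no $R_i$ vanishes. Then $\Lambda$ is constant near $\sigma$ and $\ln R$ is continuous at $\sigma$. The bounds in step (i) of Section 5.1 are locally uniform in $\sigma$, so $\ln R$ is locally uniformly integrable. Hence $h$ is continuous and has a zero. $\square$

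### 5.4 Proof of Theorem 2

*Proof.* Write $u^\pm=\max(\pm u,0)$ and $\gamma(\sigma)=E[(\ln R_1)^-]$. Theorem 1 gives $c_+(\sigma)=-\gamma(\sigma)$. Both $p$ and $\gamma$ are positive, because $\mathbf e_1+\sigma\mathcal N^1$ has positive density on the unit ball.

Consider the $(1,\lambda_{\rm m}^{\rm s})$-ES. The first pair that contains a success contains exactly one, and that offspring is selected. Therefore
$$(\ln R)^-=\sum_{l=0}^{\lambda/2-1}1_{\{\text{the first }2l\text{ offspring fail}\}}\big((\ln R_{2l+1})^-+(\ln R_{2l+2})^-\big).$$
The pairs are independent, so by (7),
$$E[(\ln R)^-]=2\gamma\sum_{l=0}^{\lambda/2-1}q^l=\frac{2\gamma}{2-p}\,E[\Lambda].$$
The positive part $(\ln R)^+$ is at most $(\ln R_1)^+\le\sigma\|\mathcal N^1\|$. It vanishes unless offspring $3,\dots,\lambda$ all fail, an event of probability $q^{\lambda/2-1}$ that is independent of $\mathcal N^1$. Hence $E[(\ln R)^+]\le\sigma\sqrt d\,q^{\lambda/2-1}$. Inserting both parts into (1) and using $E[\Lambda]\ge1$ proves (3).

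For the second claim, let $\gamma^*=\sup_{\sigma>0}\gamma(\sigma)$ and let $\phi$ be the standard normal density. For $|t|\le1/2$ and $u=(t-1)/\sigma$, the density of $1+\sigma[\mathcal N^1]_1$ at $t$ is $|u|\phi(u)/|t-1|\le2\phi(1)<1/2$. Since $R_1\ge|1+\sigma[\mathcal N^1]_1|$, we get
$$\gamma^*\le\ln2+\frac12\int_{-1}^1\ln\frac1{|t|}\,dt<\infty .$$
Moreover, $\gamma(\sigma)\le2E[R_1^{-1/2}]\le6/\sqrt\sigma$ by (4). So there is $\sigma_0$ such that $\gamma(\sigma)\le\gamma^*/2$ for all $\sigma\ge\sigma_0$. Let $p_0>0$ be the value of $p$ at $\sigma_0$, and choose $\sigma$ with $\gamma(\sigma)>(1-p_0/2)\gamma^*$. Then $\sigma<\sigma_0$, and $p\ge p_0$ because $Y_1$ increases with $\sigma$. By (3), along even $\lambda$,
$$\lim_{\lambda\to\infty}c_\lambda(\sigma)=-\frac{\gamma(\sigma)}{1-p/2}<-\gamma^*=\inf_{\tau>0}c_+(\tau).\qquad\square$$
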